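# On making the non-central Chi-square power formula exact for two-way contingency tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of Pearson's test of independence is routinely computed from a non-central Chi-square distribution, an approximation justified only for local alternatives. We determine the cost of turning this approximation into an identity. With a bounded sample size it cannot be done. With sequential sampling, we construct a randomized statistic whose distribution is exactly $\chi^2_{(I-1)(J-1)}(n\Delta)$, for every nominal sample size $n$ and every table with positive margins. Here $\Delta$ is Pearson's mean square contingency. At a table $\pi$ with positive cells, the smallest possible expected number of observations is $\{\rho(\pi)+o(1)\}n$, where $\rho$ is an explicit ratio of divergences. One procedure attains this bound at all such tables. Under independence, $\rho=1$ if and only if one variable is binary with equal probabilities. If the identity is required only for $\Delta\le 1/\log n$, then $\{1+o(1)\}n$ observations suffice at every table with positive cells. The theory also covers distance covariance. For Pearson's measure in three-way tables, the identity requires an infinite expected sample size.

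## 1 Introduction

Pearson's Chi-square test is the standard test of association between two categorical variables, and studies are usually planned around its power. We first recall the calculation. Let $X\in\{1,\dots,I\}$ and $Y\in\{1,\dots,J\}$, where $I,J\ge2$, have joint distribution $\pi=(\pi_{ij})$ with margins $\pi_{i+}$ and $\pi_{+j}$. Put
$$
\Delta=\Delta(\pi)=\sum_{i=1}^I\sum_{j=1}^J\frac{(\pi_{ij}-\pi_{i+}\pi_{+j})^2}{\pi_{i+}\pi_{+j}},\qquad d=(I-1)(J-1).
$$
The hypotheses are $H_0:\Delta=0$ and $H_a:\Delta>0$. Pearson's test rejects when $n\widehat\Delta_n$ exceeds the upper $\alpha$-quantile $q_\alpha$ of $\chi^2_d$, where $\widehat\Delta_n$ is the plug-in estimate from $n$ observations. Following a proposal of Cochran (1952), Mitra (1958) and Meng & Chapman (1966) justified the approximation
$$
\text{power}\approx P\{\chi^2_d(n\Delta)>q_\alpha\} \tag{1}
$$
for alternatives at distance $O(n^{-1/2})$ from independence. Formula (1) underlies the sample size tables of Cohen (1988). It is convenient because it depends on the table through a single effect size.

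Zhang (2024) showed by simulation that the non-central Chi-square approximation can be poor even for large $n$. For fixed alternatives, that paper obtained normal limits and second-order approximations for $\widehat\Delta_n$ and two distance covariance statistics. It noted that these approximations require the whole joint distribution to be specified, a difficulty also discussed by Guenther (1977). Berrett & Samworth (2021) gave bounds on the power of their distance covariance test. Lehmann (1951) constructed strictly unbiased tests of independence, and McCormack (2025) characterized the multinomial hypotheses that admit such tests. None of these results makes (1) exact.

The $t$-test has a similar history. Dantzig (1940) proved that no nontrivial fixed-sample test of a normal mean has power free of the variance, and Stein (1945) obtained such a test by two-stage sampling. This suggests asking whether (1) can hold with equality, for every $n$ and every fixed alternative, and how many observations this takes. We answer both questions, and in fact make the whole distribution of the statistic exact. The statistic is a new, randomized one. We do not compute the power of Pearson's fixed-sample test.

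Our tools come from the theory of Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005; Morina et al., 2022), which concerns exact simulation from coins of unknown bias. A close statistical precedent is Huber (2017), who used inverse sampling to estimate one probability with a known error distribution. Standard factory techniques waste a constant factor in the sample size. Gaussian approximations to the multinomial experiment (Carter, 2002) waste nothing but are inexact. Our main contribution is a construction that is both exact and asymptotically optimal. As in the large-sample comparison of binary experiments (Mu et al., 2021), the optimal constant depends on divergences between distant parameter values, and Fisher information does not determine it.

Section 2 states the results. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Exact non-central Chi-square distributions

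Let $\mathcal P$ be the set of tables with positive margins, and $\mathcal P^\circ$ the set of tables with positive cells. A *procedure* draws independent observations from $\pi$ one at a time and may use independent random numbers. It stops after $\tau$ observations, with $\tau<\infty$ almost surely, and returns an output. It has no knowledge of $\pi$. We write $\mathrm{KL}(\pi\|\pi')=\sum\pi_{ij}\log(\pi_{ij}/\pi'_{ij})$.

### 2.1 Under all alternatives

We begin with the analogue of Dantzig's theorem.

**Proposition 1.** *If a test uses a bounded number of observations, and its power on $\mathcal P$ is a function of $\Delta$ alone, then its power is constant.*

For $\pi\in\mathcal P^\circ$, define
$$
\rho(\pi)=\sup_{\pi'\in\mathcal P^\circ,\ \pi'\ne\pi}\frac{\{\sqrt{\Delta(\pi)}-\sqrt{\Delta(\pi')}\}^2}{2\,\mathrm{KL}(\pi\|\pi')}. \tag{2}
$$

**Theorem 1.** *The function $\rho$ is finite and continuous on $\mathcal P^\circ$. For every $n\ge1$ there is a procedure, with stopping time $\tau_n$ and output $T_n$, such that*
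$$
T_n\sim\chi^2_d\{n\Delta(\pi)\}\quad\text{and}\quad E_\pi\tau_n<\infty\qquad\text{for all }\pi\in\mathcal P. \tag{3}
$$
*These procedures can be chosen so that $E_\pi\tau_n/n\to\rho(\pi)$ uniformly on compact subsets of $\mathcal P^\circ$. Conversely, any procedures satisfying (3) have $\liminf_n E_{\pi_n}\tau_n/n\ge\rho(\pi)$ whenever $\pi_n\to\pi\in\mathcal P^\circ$.*

The test that rejects when $T_n>q_\alpha$ has size exactly $\alpha$ at every independent table, and its power is exactly the right side of (1). In particular, it is strictly unbiased. Inverting (3) gives exact confidence sets for $\Delta$, and hence for Cramér's $V$.

Suppose $\Delta>0$, and let $\sigma_\Delta^2$ be the asymptotic variance of $\sqrt n(\widehat\Delta_n-\Delta)$ studied by Zhang (2024). Letting $\pi'\to\pi$ in (2) gives $\rho\ge\sigma_\Delta^2/(4\Delta)$. This variance is the local part of the cost. The remaining part is the cost of reproducing the exponentially small probabilities that (3) prescribes at distant tables.

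### 2.2 Under the null hypothesis and nearby alternatives

By uniformity, the cost under Pitman alternatives is the value of $\rho$ at the limiting independent table.

**Theorem 2.** *If $\pi\in\mathcal P^\circ$ satisfies $H_0$, then $\rho(\pi)\ge1$. Equality holds if and only if one of the two margins is $(1/2,1/2)$.*

For the other margins, the excess cost comes from alternatives at which the power is already extremely close to one. It disappears if we modify the non-centrality parameter there.

**Theorem 3.** *There are known, strictly increasing functions $\lambda_n$, with $\lambda_n(\Delta)=n\Delta$ for $\Delta\le1/\log n$, and procedures with $E_\pi\tau_n<\infty$ and*
$$
T_n\sim\chi^2_d\{\lambda_n(\Delta(\pi))\}\qquad\text{for all }\pi\in\mathcal P,
$$
*such that $\limsup_nE_{\pi_n}\tau_n/n\le1$ whenever $\pi_n\to\pi\in\mathcal P^\circ$. If $\Delta(\pi)>0$, the limit is $0$.*

This test is also strictly unbiased, with an exactly known power that depends only on $\Delta$. It has the Pitman limiting power of Pearson's test and uses no more observations to first order. Formula (1) is exact for $\Delta\le1/\log n$. For larger $\Delta$, the type II error is at most $\exp[-\{1/2-o(1)\}n/\log n]$.

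### 2.3 General measures of dependence

Theorems 1 and 3 follow from a general result. In this subsection $\pi$ is a distribution on $k$ cells, and $\mathcal P$ is any relatively open subset of the simplex containing $\mathcal P^\circ$.

Call $g:\mathcal P\to\mathbb R^d$ *estimable* if some procedure returns a uniformly bounded vector with mean $g(\pi)$ for every $\pi\in\mathcal P$, and has $E_\pi\tau$ bounded on compact subsets of $\mathcal P$. Polynomials are estimable, as are sums and products of estimable functions.

**Theorem 4.** *Let $g:\mathcal P\to\mathbb R^d$ be estimable, and infinitely differentiable on $\mathcal P^\circ$. Then Theorem 1 holds with $\Delta$ replaced by $\|g\|^2$ in (2) and (3).*

## 3 Examples

**Sample size calculations.** Choose $n$ so that the right side of (1) is at least $1-\beta$ at a target effect size $\Delta_1$. The test of Theorem 1 then has power at least $1-\beta$ at every table with $\Delta\ge\Delta_1$. No margins need to be guessed. They affect only the number of observations consumed. For a trial in which subjects are assigned to two arms with equal probability, Theorem 2 shows that this number is $\{1+o(1)\}n$ in expectation under null and local alternatives.

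**Uniform margins.** Let $\pi$ be uniform on an $I\times I$ table. Let $\pi'$ be the equal mixture of $\pi$ and the uniform distribution on the diagonal. Then
$$
\Delta(\pi')=\frac{I-1}{4},\qquad \mathrm{KL}(\pi\|\pi')=\log2-\frac{\log(I+1)}{I}.
$$
For the $6\times6$ table in Setting 1 of Zhang (2024), this gives $\rho(\pi)>1.69$. In general $\rho(\pi)\ge(I-1)/(8\log2)$, so the saving in Theorem 3 can be large.

**Distance covariance.** Let $g$ list the coordinates of $(\pi_{ij}-\pi_{i+}\pi_{+j})$ in an orthonormal basis of the matrices with zero row and column sums. Then $g$ is a polynomial, and $\|g\|^2$ is the squared distance covariance $D$. Theorem 4 gives a statistic with distribution exactly $\chi^2_d(nD)$, at optimal cost. The same argument applies to mutual independence in $K$-way tables.

**Pearson's measure in three-way tables.** Let $\Delta$ now be Pearson's measure of departure from mutual independence. Give cell $(2,2,2)$ probability $\epsilon$, give every other cell except $(1,1,1)$ probability $\epsilon^2$, and call this table $\pi'$. As $\epsilon\to0$, we have $\Delta(\pi')\ge\{1-o(1)\}/\epsilon$, while $\mathrm{KL}(\pi\|\pi')=O(\log(1/\epsilon))$. Apply inequality (4) of the Appendix to the event $\{T_n\le1\}$. It shows that an output with distribution $\chi^2_d(n\Delta)$ for all tables forces $E_\pi\tau=\infty$, for every $n$, every $d$ and every $\pi\in\mathcal P^\circ$.

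## 4 Discussion and conclusions

The classical power formula for two-way tables can be made exact, and (2) gives the minimal cost of an exact non-central Chi-square statistic. The cost reduces to the nominal sample size once the formula is relaxed at alternatives with negligible type II error.

Several limitations remain. The procedures are randomized. The sampler given by Lemmas 1 and 3 is explicit and has cost $O(n)$, but the optimal one involves constants chosen by limiting arguments. We give no rate for the $o(1)$ terms and make no claim about efficiency at moderate $n$. Exactness holds for tables with empty cells, but we prove optimality only for tables with positive cells and fixed dimensions. Finally, the lower bound concerns the whole distribution of $T_n$. A test required to satisfy (1) at only one level may be cheaper.

## Appendix

The *cost* of a procedure is $E_\pi\tau$. Every call to a subroutine uses fresh observations, and the costs of repeated calls are added using Wald's identity. We write $C(\pi)\ge1$ for a function that is bounded on compact subsets of $\mathcal P$ and depends only on the estimable function in question. It may change from line to line. The standard normal density in any dimension is denoted by $\varphi$.

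### A.1. Three lemmas

The first lemma uses the Poisson device for exponentials, as in Beskos et al. (2006) and Dughmi et al. (2017).

**Lemma 1.** *If $v$ is estimable and $s>0$, some procedure returns a $N(\sqrt s\,v(\pi),\mathrm{Id})$ vector at cost at most $C(\pi)\lceil s\rceil$.*

*Proof.* We treat the coordinates separately. Let $V\in[-b,b]$ be the unbiased estimate of $v$. Propose $x$ from the density proportional to $\varphi(x)e^{b|x|}$. Draw a Poisson number, with mean $2b|x|$, of copies $V_l$ of $V$. Accept $x$ with probability
$$
\prod_l\frac{b+\mathrm{sgn}(x)V_l}{2b}.
$$
Given $x$, this product has mean $e^{xv-b|x|}$. An accepted proposal is therefore $N(v,1)$. The acceptance probability is bounded below, and the mean number of copies per proposal is finite, with bounds depending only on $b$. Average $\lceil s\rceil$ accepted values, add normal noise to obtain variance $1/s$, and multiply by $\sqrt s$. ∎

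The second lemma is a form of Gaussian deconvolution (cf. Stefanski, 1989). For $h(u)=\int_{\mathbb R^l}\hat h(\xi)e^{\mathrm i\langle\xi,u\rangle}d\xi$, put
$$
\|h\|_*=\int(1+\|\xi\|^2)|\hat h(\xi)|\,d\xi.
$$
Integration by parts bounds $\|h\|_*$ by a constant times the sum of the $L^1$ norms of the derivatives of $h$ of orders $0,\dots,l+3$.

**Lemma 2.** *Let $v$ be estimable, $v_0$ a known vector, $s\ge1$, and $h$ a real function with $\|h\|_*<\infty$. Some procedure returns an unbiased estimate of $h(\sqrt s\{v(\pi)-v_0\})$, bounded in absolute value by $2\|h\|_*$, at cost at most $C(\pi)s$.*

*Proof.* Put $u=\sqrt s(v-v_0)$. Draw $\xi$ from the sub-probability density $|\hat h|/\|h\|_*$, and return $0$ with the remaining probability. Given $\xi$, use Lemma 1 to draw $G\sim N(u,\mathrm{Id}/(1+\|\xi\|^2))$. Return
$$
\|h\|_*\exp\Big\{\frac{\|\xi\|^2}{2+2\|\xi\|^2}\Big\}\,\mathrm{Re}\Big\{\frac{\hat h(\xi)}{|\hat h(\xi)|}e^{\mathrm i\langle\xi,G\rangle}\Big\}.
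$$
This has mean $h(u)$ and satisfies the bound. The cost given $\xi$ is at most $C(\pi)s(1+\|\xi\|^2)$, which integrates to $C(\pi)s$. ∎

An estimable function $v$ is bounded. After multiplying by a cutoff, Lemma 2 therefore shows that $h(v)$ is estimable whenever $h$ is smooth near the closure of the range of $v$.

**Lemma 3.** *For two-way tables with positive margins, there is an estimable $g:\mathcal P\to\mathbb R^{(I-1)(J-1)}$, smooth on $\mathcal P^\circ$, with $\|g\|^2=\Delta$.*

*Proof.* Write $p_i=\pi_{i+}$ and $q_j=\pi_{+j}$. Waiting for an observation in row $i$ shows that $\pi_{ij}/p_i$ is estimable, and similarly for $\pi_{ij}/q_j$.

We can toss a coin with head probability $w=p_i/(p_i+q_j)$ as follows. For each new observation, choose at random whether to check $X=i$ or $Y=j$. Stop at the first successful check, and report heads if it was a check of $X$.

A $w$-coin yields a $\sqrt w$-coin by a known algorithm (see Mendo, 2019). Draw $M$ with $P(M>l)=\binom{2l}{l}4^{-l}$ for $l\ge0$, and toss until the first head or until $M$ tosses have been made. A head occurs with probability $w\sum_lP(M>l)(1-w)^l=\sqrt w$, and the mean number of tosses is $w^{-1/2}$.

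Thus $\sqrt{p_i}$, $\sqrt{q_j}$, $\sqrt w$ and $\sqrt{1-w}$ are estimable. So is
$$
\mu_{ij}=\frac{\pi_{ij}-p_iq_j}{\sqrt{p_iq_j}}=\sqrt{w(1-w)}\Big(\frac{\pi_{ij}}{p_i}-q_j+\frac{\pi_{ij}}{q_j}-p_i\Big).
$$
It remains to reduce $\mu$ to $(I-1)(J-1)$ components, in the spirit of Lancaster (1949). For a nonnegative unit vector $a$, let $e$ be the last basis vector and put
$$
O(a)=\mathrm{Id}-\frac{(a+e)(a+e)^\top}{1+\langle a,e\rangle}.
$$
This matrix is symmetric, orthogonal and smooth in $a$, and it maps $e$ to $-a$. Since $\sqrt p^{\,\top}\mu=0$ and $\mu\sqrt q=0$, the matrix $O(\sqrt p)\mu O(\sqrt q)$ has zero last row and column. Let $g$ consist of its other entries. ∎

### A.2. Proof of Theorem 4

Throughout this proof, $\rho$ is defined by (2) with $\|g\|$ in place of $\sqrt\Delta$.

**Step 1: the lower bound.** For any procedure and any event $F$ determined by its output, Wald's inequality gives
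$$
E_\pi\tau\cdot\mathrm{KL}(\pi\|\pi')\ge P_\pi(F)\log\frac1{P_{\pi'}(F)}-\log2; \tag{4}
$$
see Wald (1947) or Kaufmann et al. (2016, Lemma 1).

Let $\pi_n\to\pi$, fix $\pi'\in\mathcal P^\circ$ with $\|g(\pi')\|\ne\|g(\pi)\|$, and take
$$
F=\big\{\,\big|\sqrt{T_n}-\sqrt n\|g(\pi_n)\|\big|\le t\,\big\}.
$$
If $\xi\sim N(0,\mathrm{Id}_d)$, the triangle inequality gives $P_{\pi_n}(F)\ge P(\|\xi\|\le t)$. It also gives
$$
P_{\pi'}(F)\le P\Big(\|\xi\|\ge\sqrt n\,\big|\|g(\pi')\|-\|g(\pi_n)\|\big|-t\Big)=\exp\Big[-\frac n2\{\|g(\pi')\|-\|g(\pi)\|\}^2+o(n)\Big].
$$
Apply (4) at $\pi_n$, let $n\to\infty$ and then $t\to\infty$, and take the supremum over $\pi'$.

**Step 2: localization.** The function $\rho$ is finite, because $g$ is bounded and locally Lipschitz and $\mathrm{KL}(\pi\|\pi')\ge\|\pi-\pi'\|^2/2$. It is lower semicontinuous because it is a supremum of continuous ratios.

Fix $\pi^*\in\mathcal P^\circ$. In *Case 1*, where $g(\pi^*)=0$, put $\bar g=g$. In *Case 2*, where $g(\pi^*)\ne0$, put $\bar g=\|g\|$. For $0<\delta<1/2$ and $\pi_0\in\mathcal P^\circ$, define
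$$
\mathrm{KL}_\delta(\pi_0,\pi)=\mathrm{KL}(\pi_0\,\|\,(1-\delta)\pi+\delta\pi_0),\qquad
\rho_\delta(\pi_0)=\sup_{\pi\in\mathcal P\setminus\{\pi_0\}}\frac{\|\bar g(\pi)-\bar g(\pi_0)\|^2}{2\,\mathrm{KL}_\delta(\pi_0,\pi)}.
$$
We claim that $\limsup\rho_\delta(\pi_0)\le\rho(\pi^*)$ as $(\pi_0,\delta)\to(\pi^*,0)$. Choose near-maximizers, and pass to a subsequence converging to some $\pi^\dagger$.

- If $\pi^\dagger$ has an empty cell, the denominator diverges and the ratio tends to $0$.
- If $\pi^\dagger\in\mathcal P^\circ\setminus\{\pi^*\}$, the claim follows by continuity.
- If $\pi^\dagger=\pi^*$, Taylor expansion along a further subsequence gives the limit $\|D\bar g(\pi^*)z\|^2/\sum_cz_c^2/\pi_c^*$ for some direction $z$. This is a limit of the ratios defining $\rho(\pi^*)$.

The claim follows. Since $\rho_\delta\ge\rho$ by convexity of KL, it also proves that $\rho$ is continuous.

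Given $0<\eta<1/4$, choose $\delta$ and a closed ball $U\subset\mathcal P^\circ$ centred at $\pi^*$ with these properties:

- $\rho_\delta\le\rho(\pi^*)+\eta$ on $U$;
- $\rho\ge\rho(\pi^*)-\eta$ on the concentric ball of twice the radius, which also lies in $\mathcal P^\circ$;
- in Case 2, $g$ does not vanish on this larger ball.

Put $\gamma=\rho(\pi^*)+2\eta$. Steps 3 to 5 prove the following lemma.

**Lemma 4.** *Fix $L_0>0$. For all large $n$ and every $\pi_0\in U$, there is a procedure whose output is $\chi^2_d(n\|g(\pi)\|^2)$ for every $\pi\in\mathcal P$. Its cost is at most $2n\{\gamma+C(\pi)\}$. If $\sqrt n\|\pi-\pi_0\|\le L_0$, its cost is at most $n\{\gamma+\eta C(\pi)\}/(1-2\eta)$. The function $C$ depends only on $g$.*

**Step 3: the target density.** All estimates in Steps 3 to 5 are uniform in $\pi_0\in U$. Put
$$
w_0=\sqrt n\,g(\pi_0),\quad\theta=\sqrt n(\pi-\pi_0),\quad\zeta=\sqrt n\{g(\pi)-g(\pi_0)\},\quad u=(\theta,\zeta)\in\mathbb R^{k+d}.
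$$
For $\pi\in\mathcal P$ we have $\|\zeta\|\le C\|\theta\|$, since $g$ is bounded and is smooth near $U$.

Let $Z\sim N(\zeta,\mathrm{Id})$, so that $\|w_0+Z\|^2$ has the required distribution. Put $S=Z$ in Case 1, and $S=\|w_0+Z\|-\|w_0\|$ in Case 2. It suffices to generate $S$. Denote its density by $f(x;\zeta)$. Lemma 1 generates $S$ at cost $C(\pi)n$, and we call this a *direct draw*.

Let $Q=\mathrm{Id}$ in Case 1 and $Q=g(\pi_0)^\top/\|g(\pi_0)\|$ in Case 2. For fixed $R$, the following hold uniformly in $\|x\|\le R$ as $n\to\infty$.

- **(F1)** $f(x;\zeta)-\varphi(x-Q\zeta)\to0$ with all $\zeta$-derivatives, locally uniformly in $\zeta$.
- **(F2)** For all $\pi\in\mathcal P$, $-\log f(x;\zeta)\le\frac n2\|\bar g(\pi)-\bar g(\pi_0)\|^2+C(1+\|\theta\|)$.
- **(F3)** Each $\zeta$-derivative of $\log f$ of positive order is bounded on $\mathbb R^d$ by a polynomial in $\|\zeta\|$ that does not depend on $n$.

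These are immediate in Case 1. In Case 2, write $r=\|w_0\|+x\asymp\sqrt n$ and $\lambda=\|w_0+\zeta\|$. The non-central Chi density is
$$
f=\varphi(r-\lambda)(r/\lambda)^{(d-1)/2}b(r\lambda),\qquad b(s)=\sqrt s\,e^{-s}\mathcal I_{d/2-1}(s)/\varphi(0),
$$
where $\mathcal I$ is the modified Bessel function. Its asymptotic expansion (Watson, 1944, §7.23) is valid in a sector and may be differentiated. It gives $s^j(\log b)^{(j)}(s)=O(1/s)$ as $s\to\infty$, for every $j\ge0$. This proves (F1), and proves (F3) for $\|\zeta\|\le\|w_0\|/2$.

Next, $b(s)\ge c\min\{1,s^{(d-1)/2}\}$ for all $s>0$, and $\lambda=O(\sqrt n)$ on $\mathcal P$. Hence $f\ge c'\varphi(r-\lambda)$, which gives (F2).

Finally, suppose $\|\zeta\|>\|w_0\|/2$, so that $r\le R+2\|\zeta\|$. Up to a term free of $\zeta$,
$$
\log f=-\tfrac12\|w_0+\zeta\|^2+\log Ee^{r\langle w_0+\zeta,\Omega\rangle},
$$
where $\Omega$ is uniform on the unit sphere. A $j$th derivative of the last term is $r^j$ times a cumulant of a bounded random vector. This completes (F3).

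**Step 4: the procedure.** We use three ingredients, with constants $\sigma,R,R'$ chosen in that order.

*A gate.* For $G\sim N(w,\mathrm{Id}_{k+d})$,
$$
Ee^{-\|G\|^2/(2\sigma^2)}=(1+\sigma^{-2})^{-(k+d)/2}e^{-\|w\|^2/(2+2\sigma^2)}. \tag{5}
$$
Apply Lemma 1 to $(\pi,g(\pi))$ to draw $G$ with $w=\sqrt\eta\,u$. At cost $C(\pi)\eta n$, this gives a coin with head probability
$$
A(u)=a_0e^{-a\|u\|^2/2},\qquad a_0=(1+\sigma^{-2})^{-(k+d)/2},\quad a=\eta/(1+\sigma^2).
$$
Choose $\sigma$ so large that $A\ge1-\eta$ whenever $\pi\in\mathcal P$ and $\|\theta\|\le L_0$.

*A tail draw.* Completing the square gives
$$
A(u)\varphi(z-\zeta)=a_0\varphi(0)\,e^{-a\|z\|^2/(2+2a)}\,e^{-\|w\|^2/4},\qquad w=\Big(\sqrt{2a}\,\theta,\ \sqrt{2+2a}\,\big\{\zeta-\tfrac{z}{1+a}\big\}\Big).
$$
Choose $R$ so large that
$$
\frac{1-2\eta}{\eta}\,2^{(k+d)/2}a_0\varphi(0)\,e^{-a\|z\|^2/(2+2a)}\,1\{\|z\|>R\}
$$
is a sub-probability density. Draw $z$ from it, returning nothing with the remaining probability. Accept $z$ using the coin (5) with this $w$ and with $\sigma=1$.

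Convert $z$ to $x$ by the map that takes $Z$ to $S$, and return $x$ if $\|x\|>R$. Since $\|x\|\le\|z\|$, the output has sub-density
$$
\frac{1-2\eta}{\eta}A(u)f(x;\zeta)\,1\{\|x\|>R\}.
$$
The cost is at most $C(\pi)n$.

*An approximate draw.* Let $B=D\bar g(\pi_0)$ and $\Sigma=\mathrm{diag}(\pi_0)-\pi_0\pi_0^\top$. Letting $\pi\to\pi_0$ in the definition of $\rho_\delta$ gives $\|B\Sigma B^\top\|\le(1-\delta)^2(\gamma-\eta)$. Hence
$$
\Gamma=\mathrm{Id}-\frac{B\Sigma B^\top}{\gamma(1-\delta)^2}\succeq\frac\eta\gamma\,\mathrm{Id}.
$$
Take $m=\lceil\gamma n\rceil$ observations. Replace each, independently with probability $\delta$, by a simulated draw from $\pi_0$. Let $\widehat\pi$ be the resulting empirical distribution, and put $y=\sqrt n(\widehat\pi-\pi_0)$.

Draw $x$ from the density $H(x\mid y)$ of $N(By/(1-\delta),\Gamma)$. Return $x$ if $\|y\|\le R'$ and $\|x\|\le R$. Write $f_1(x;\pi)$, for $\|x\|\le R$, for the sub-density of this output.

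Step 5 shows that $R'$ can be chosen with the following property. For all large $n$ and all $\|x\|\le R$, there is a known function $h_x$ on $\mathbb R^{k+d}$ such that
$$
\|h_x\|_*\le\frac\eta4,\qquad h_x(u)=A(u)\Big\{1-\frac{f_1(x;\pi)}{f(x;\zeta)}\Big\}\quad\text{for every }\pi\in\mathcal P. \tag{6}
$$
Put $h_x=0$ for $\|x\|>R$. One *round* of the procedure chooses one of three branches.

1. With probability $1-2\eta$, toss the gate. On heads make an approximate draw, and on tails make a direct draw.
2. With probability $\eta$, make a direct draw $x$. Use Lemma 2 to obtain an unbiased estimate $\tilde h\in[-\eta/2,\eta/2]$ of $h_x(u)$. Return $x$ with probability $1/2+(1-2\eta)\tilde h/\eta$.
3. With probability $\eta$, make a tail draw.

Write $1_R=1\{\|x\|\le R\}$. The sub-density of the output of one round is
$$
(1-2\eta)\{(1-A)f+Af_11_R\}+\Big\{\frac\eta2f+(1-2\eta)A(f-f_1)1_R\Big\}+(1-2\eta)Af(1-1_R)=\Big(1-\frac{3\eta}2\Big)f.
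$$
Repeat rounds until one returns a value. That value has density exactly $f$, for every $\pi\in\mathcal P$.

For large $n$, one round costs at most $n\{\gamma+(\eta+1-A)C(\pi)\}$. The mean number of rounds is $(1-3\eta/2)^{-1}$. This proves Lemma 4, subject to (6).

**Step 5: proof of (6).** Extend $\ell(t)=\log\{1+(1-\delta)t\}$ from $[-1,\infty)$ to a smooth function on $\mathbb R$ whose derivatives of all positive orders are bounded. For $\theta\in\mathbb R^k$, put $t_c=\theta_c/(\sqrt n\,\pi_{0c})$ and
$$
\Lambda_y(\theta)=m\sum_c\pi_{0c}\{\ell(t_c)-(1-\delta)t_c\}+\frac m{\sqrt n}\sum_cy_c\,\ell(t_c).
$$
For $\pi\in\mathcal P$, this is the log likelihood ratio of the $m$ modified observations under $\pi$ against $\pi_0$. Its first term equals $-m\,\mathrm{KL}_\delta(\pi_0,\pi)$. Let $E_0$ denote expectation over $y$ under $\pi_0$. Then
$$
\frac{f_1}{f}=E_0\big[1\{\|y\|\le R'\}\,H(x\mid y)\,e^{\Psi_{x,y}(u)}\big],\qquad\Psi_{x,y}(u)=\Lambda_y(\theta)-\log f(x;\zeta). \tag{7}
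$$
Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. We define $h_x$ as the sum of a far part and a near part, separated at a radius $L\ge1$.

*The far part.* For $\pi\in\mathcal P$, $\|x\|\le R$ and $\|y\|\le R'$, property (F2) and the inequality $\rho_\delta(\pi_0)\le\gamma-\eta$ give
$$
\Psi_{x,y}(u)\le-\eta n\,\mathrm{KL}_\delta(\pi_0,\pi)+C(1+\|\theta\|)\le-\frac\eta8\|\theta\|^2+C(1+\|\theta\|).
$$
The second inequality is Pinsker's. Thus $\Psi_{x,y}\le0$ at all these points with $\|\theta\|\ge L$, provided $L$ is large in terms of $R$ and $R'$.

Let $\omega$ be a smooth function, bounded with all its derivatives, that equals the exponential on $(-\infty,0]$. On all of $\mathbb R^{k+d}$, define
$$
h^{\rm far}_x(u)=A(u)\{1-\psi(\theta/L)\}\Big(1-E_0\big[1\{\|y\|\le R'\}H(x\mid y)\,\omega(\Psi_{x,y}(u))\big]\Big).
$$
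For $\|y\|\le R'$, every derivative of $\Lambda_y$ of positive order is at most $C(1+\|\theta\|)$. The density $H$ is bounded. Together with (F3), these facts give
$$
\|h_x^{\rm far}\|_*\le C\int_{\|\theta\|\ge L}(1+\|u\|)^Ce^{-a\|u\|^2/2}\,du, \tag{8}
$$
where $C$ does not depend on $n$ or $L$.

*The near part.* Let $\Pi$ be the orthogonal projection onto the hyperplane $\sum_c\theta_c=0$. For $\|\theta\|\le2L$ and large $n$, let $r_n(x,\theta)$ be the value of (7) at the table $\pi_0+\Pi\theta/\sqrt n$. Define
$$
h_x^{\rm near}(u)=A(u)\,\psi(\theta/L)\{1-r_n(x,\theta)\}.
$$
Then $h_x=h_x^{\rm near}+h_x^{\rm far}$ satisfies the identity in (6).

To bound the near part, consider the Gaussian model
$$
\bar Y\sim N((1-\delta)\Pi\theta,\ \Sigma/\gamma),\qquad\bar S\mid\bar Y\sim H(\cdot\mid\bar Y).
$$
By the definition of $\Gamma$, we have $\bar S\sim N(B\Pi\theta,\mathrm{Id})$. Put $r(x,\theta)=P(\|\bar Y\|\le R'\mid\bar S=x)$.

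Under $\pi_0$, the vector $y$ is asymptotically $N(0,\Sigma/\gamma)$. Locally uniformly on the hyperplane, and with all $\theta$-derivatives,
$$
\Lambda_y(\theta)\to\gamma\sum_c\frac{(1-\delta)y_c\theta_c-(1-\delta)^2\theta_c^2/2}{\pi_{0c}}.
$$
The limit is the log likelihood ratio for $\bar Y$. By (F1) and Taylor expansion of $g$, the density $f$ converges in the same sense to $\varphi(x-B\Pi\theta)$.

The integrand in (7) is bounded and equicontinuous on $\|y\|\le R'$, as are its $\theta$-derivatives. The boundary of that ball has Gaussian measure zero. Therefore $r_n-r\to0$ with all $\theta$-derivatives, uniformly for $\|x\|\le R$ and $\|\theta\|\le2L$. Uniformity in $\pi_0$ follows by applying this argument along convergent sequences in $U$.

Given $\bar S=x$, the vector $\bar Y$ is Gaussian. Its mean is linear in $(x,\theta)$, and its covariance is free of $(x,\theta)$ and nonsingular on the hyperplane. Differentiating its density and using the Cauchy–Schwarz inequality bounds each $\theta$-derivative of $1-r$ by $C\sqrt{1-r}$, with $C$ independent of $R'$. Also $1-r\to0$ locally uniformly as $R'\to\infty$. Dominated convergence now gives
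$$
\sup_{L\ge1}\ \sup_{\|x\|\le R}\big\|A\,\psi(\cdot/L)(1-r)\big\|_*\to0\qquad\text{as }R'\to\infty.
$$
Choose $R'$ so that this quantity is below $\eta/12$. Next choose $L$ so that the far part is valid and (8) is below $\eta/12$. Finally take $n$ so large that $\|A\,\psi(\cdot/L)(r_n-r)\|_*\le\eta/12$. This proves (6), and hence Lemma 4.

**Step 6: a single procedure.** Fix a compact set $\mathcal K\subset\mathcal P^\circ$ and $0<\eta<1/4$. Cover $\mathcal K$ by the interiors of finitely many balls $U$ from Step 2, with centres in $\mathcal K$. Let $\pi_0$ be the empirical distribution of a pilot sample of size $\lceil\eta n\rceil$.

If $\pi_0$ lies in one of the balls, run the procedure of Lemma 4 for the first such ball, with $L_0=1/\eta$. Otherwise use Lemma 1. Conditionally on the pilot sample, the output has the required distribution for every $\pi\in\mathcal P$. The cost is finite.

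By Chebyshev's inequality, $\sqrt n\|\pi-\pi_0\|\le L_0$ with probability at least $1-\eta$. On that event, for large $n$ and $\pi\in\mathcal K$, the pilot estimate lies in one of the balls and $\pi$ lies in the doubled ball. Hence $\gamma\le\rho(\pi)+3\eta$. The two cost bounds of Lemma 4 give, for all large $n$,
$$
E_\pi\tau/n\le\rho(\pi)+C_{\mathcal K}\,\eta\qquad(\pi\in\mathcal K),
$$
where $C_{\mathcal K}$ does not depend on $\eta$.

Apply this with $\mathcal K_j=\{\pi:\min_c\pi_c\ge1/j\}$ and with $\eta$ so small that $C_{\mathcal K_j}\eta\le1/j$. Let $j$ increase sufficiently slowly with $n$, and use Lemma 1 for the finitely many remaining $n$. Together with Step 1 and the continuity of $\rho$, this gives uniform convergence on compact sets. ∎

### A.3. Proofs of Proposition 1 and Theorem 1

Suppose $I\le J$. Put $p=(1-(I-1)\epsilon,\epsilon,\dots,\epsilon)$, and consider the table $t\,\mathrm{diag}(p)+(1-t)pp^\top$ for $0\le t\le1$. If $J>I$, split its last column into $J-I+1$ equal columns.

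This table belongs to $\mathcal P$ and has $\Delta=t^2(I-1)$, which covers all possible values of $\Delta$. As $\epsilon\to0$, it converges to the point mass at $(1,1)$, whatever the value of $t$. The power of a test with bounded sample size is a polynomial in $\pi$, and so is continuous on the closed simplex. The power therefore has the same value for all $t$. This proves Proposition 1.

Theorem 1 follows from Lemma 3 and Theorem 4. ∎

### A.4. Proof of Theorem 2

Let $\pi_{ij}=p_iq_j$. Take functions $u(X)$ and $v(Y)$ with mean zero and variance one, and put $\pi'_{ij}=p_iq_j(1+su_iv_j)$. Then
$$
\Delta(\pi')=s^2,\qquad2\,\mathrm{KL}(\pi\|\pi')=s^2-\tfrac23s^3\,Eu^3\,Ev^3+O(s^4).
$$
Hence $\rho\ge1$. If neither margin is $(1/2,1/2)$, each variable has a category whose probability differs from $1/2$. The standardized indicators of these categories have nonzero third moments. A small $s$ of the appropriate sign then gives $\rho>1$.

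Conversely, suppose $p=(1/2,1/2)$. Write any $\pi'\in\mathcal P^\circ$ as $\pi'_{1j}=q'_j(1+v_j)/2$ and $\pi'_{2j}=q'_j(1-v_j)/2$. Put $\bar v=\sum_jq'_jv_j$ and $r_j=q'_j/q_j$. Then
$$
\Delta(\pi')=\frac{\sum_jq_j'v_j^2-\bar v^2}{1-\bar v^2}\le\sum_jq_jr_jv_j^2,\qquad
2\,\mathrm{KL}(\pi\|\pi')=\sum_jq_j\{2(r_j-1-\log r_j)-\log(1-v_j^2)\}.
$$
The inequality $\log z\le z-1$, at $z=r_j(1-v_j^2)$, gives
$$
r_jv_j^2\le r_j-1-\log r_j-\log(1-v_j^2).
$$
Since $r_j-1-\log r_j\ge0$, we obtain $\Delta(\pi')\le2\,\mathrm{KL}(\pi\|\pi')$. Thus $\rho=1$. ∎

### A.5. Proof of Theorem 3

Choose a smooth $s:[0,\infty)\to[0,2)$ with $s(t)=t$ on $[0,1]$, with $0<s'\le1$, and with $s'(t)\to0$ as $t\to\infty$. Put $s_j(t)=s(t\sqrt j)/\sqrt j$. With $g$ from Lemma 3, define
$$
g_j=g\,s_j(\|g\|)/\|g\|.
$$
This equals $g$ near $g=0$ and is a smooth function of $g$, so Theorem 4 applies. Denote its constant by $\rho^{(j)}$.

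Let $j\to\infty$ and $\pi_j\to\pi\in\mathcal P^\circ$. The numerator in the definition of $\rho^{(j)}(\pi_j)$ is at most $4/j$. Hence only competitors $\pi_j'\to\pi$ can keep the ratio away from zero.

If $\Delta(\pi)>0$, the Lipschitz constant of $s_j$ near $\sqrt{\Delta(\pi)}$ tends to zero. Therefore $\rho^{(j)}(\pi_j)\to0$.

If $\Delta(\pi)=0$, we bound the numerator by $\|g(\pi_j)-g(\pi_j')\|^2$. For any direction $z$ with zero sum,
$$
\|Dg(\pi)z\|^2=\sum_{i,l}\frac{(z_{il}-z_{i+}\pi_{+l}-\pi_{i+}z_{+l})^2}{\pi_{il}}\le\sum_{i,l}\frac{z_{il}^2}{\pi_{il}},
$$
because removing the main effects is an orthogonal projection. Taylor expansion then gives $\limsup_j\rho^{(j)}(\pi_j)\le1$.

Choose increasing integers $n_j\ge e^j$ such that, for $n\ge n_j$, the procedure of Theorem 4 for $g_j$ has cost at most $n\{\rho^{(j)}(\pi)+1/j\}$ on $\mathcal K_j$. Use that procedure for $n_j\le n<n_{j+1}$, and use Theorem 1 for $n<n_1$. In the former range,
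$$
\lambda_n(\Delta)=n\,s_j(\sqrt\Delta)^2.
$$
This is strictly increasing and equals $n\Delta$ for $\Delta\le1/j$. Since $1/j\ge1/\log n$, the proof is complete. ∎
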